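\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\def\N{\mathcal{N}}
\def\E{\mathcal{E}}
\def\S{\mathcal{S}}
\def\C{\mathcal{C}}
\def\V{\mathcal{V}}
\def\F{\mathcal{F}}
\newcommand{\up}{^{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{The Optimal Per-Flow Service Curve for GPS\\ without Concavity or Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best-possible strict service curve of a flow under Generalized Processor Sharing (GPS) is known when the competing flows have concave arrival envelopes and the link has a convex service curve. Periodic traffic and gated links violate these conditions. We determine the best-possible curve for all subadditive envelopes and all finite superadditive link service curves. It is the unique solution of a fixed-point equation, and it can exceed the known closed formula by an arbitrarily large factor. For continuous link service curves we deduce exact worst-case delays and backlogs, as well as the optimal curve for hierarchical GPS. For schedulers that are fair up to an additive error, the curve remains valid after subtracting a constant that does not depend on the envelopes or the link.
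\end{abstract}

%%%%%%%%
\section{Introduction}
\label{sec:intro}

Generalized Processor Sharing (GPS) \cite{DKS89,PG93} divides the capacity of a link among the backlogged flows in proportion to fixed weights. It is the fluid model against which fair packet schedulers are measured. Since capacity that one flow leaves unused passes to the others, the service of a flow depends on how much its competitors can send. The network calculus \cite{LT01} records this dependence in a {\em strict service curve}, a lower bound on the departures of the flow during any interval of backlog.

Parekh and Gallager \cite{PG93} solved the case of token-bucket traffic at a stable constant-rate link. Burchard and Liebeherr \cite{BL18} proved that, for a set $\N$ of flows with weights $\phi_j$, the best-possible strict service curve of flow $i$ is
\begin{align}
\label{eq:closed}
\F_i(t):=\max_{M\subseteq\N\setminus\{i\}}
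\frac{\phi_i}{\sum_{j\notin M}\phi_j}
\Bigl(\C(t)-\sum_{j\in M}\E_j(t)\Bigr)\,,
\end{align}
provided that (1) each arrival envelope $\E_j$ is concave, and (2) the capacity of the link is bounded below by a convex curve $\C$. Their proof replaces the curves by tangent lines and needs both conditions. The first condition fails for the staircase envelope of a periodic flow. The second fails for a link that is open only in certain time slots.

Later work has concentrated on packet schedulers. Bouillard \cite{Bou21} extended Eq.~\eqref{eq:closed}, with additive corrections, to {\em bandwidth-sharing policies} such as Deficit Round-Robin (DRR), again for concave envelopes and a convex service curve. Weighted Round-Robin is treated in \cite{CNS22,BouWRR}. Tabatabaee and Le Boudec \cite{TL22} gave an iterative method for DRR that accepts curves of any shape. It subtracts envelopes for the departures of the competing flows, and their optimality theorem concerns the case where these flows are unconstrained. To our knowledge, the optimal curve for general envelopes has not been determined even for ideal GPS on a constant-rate link.

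We remove both conditions and obtain the following results:
\begin{itemize}
\item A fixed-point equation yields a strict service curve for envelopes and link service curves of any shape. It is best possible under the usual normalization that the $\E_j$ are subadditive and $\C$ is finite and superadditive.
\item Eq.~\eqref{eq:closed} is always a lower bound for this curve. We characterize the case of equality, and show that the ratio can be of order $\sqrt n$ for $n$ periodic flows with equal weights.
\item If $\C$ is also continuous, the curve gives exact worst-case delays and backlogs, and for finite envelopes it composes without loss along a hierarchy of GPS schedulers.
\item Up to an additive constant, the curve holds for every bandwidth-sharing policy.
\end{itemize}

Our argument bounds the service that each competitor leaves {\em unused}. It rests on the virtual time of \cite{DKS89,PG93} and on the busy-period argument for static priorities \cite{LT01}. The idea of crediting a flow with the unused share of another occurs in the real-time calculus \cite{CKT03}. GPS was formulated as a reflection problem in \cite{DR98,RR03}, and our contraction argument is of the type introduced by Harrison and Reiman \cite{HR81}. The new step is an inequality for the smallest increment of the virtual time over all busy intervals of a given length. This quantity turns out to be a supersolution of the equation for a single scenario, in which all competitors start together and send as much as they may.

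Sec.~\ref{sec:main} contains the main result. Sec.~\ref{sec:fixed} studies the fixed-point equation and its relation to Eq.~\eqref{eq:closed}. Bounds on the departures are derived in Sec.~\ref{sec:bounds}, and the main result is proved in Sec.~\ref{sec:proof}. Sec.~\ref{sec:appl} gives consequences and examples, and Sec.~\ref{sec:concl} concludes.

%%%%%%%%
\section{Statement of the main result}
\label{sec:main}

We largely use the notation of \cite{BL18}. A {\em curve} is a nondecreasing, left-continuous function on $[0,\infty)$ that vanishes at $0$. For any function $f$ we write
\begin{align*}
f(s,t):=f(t)-f(s)\,,\qquad f\up(t):=\sup_{0\le u\le t}f(u)\,,
\end{align*}
and $f(t_+)$ for the limit from the right. We set $[x]_+:=\max\{x,0\}$.

Let $\N$ be a finite set of flows with weights $\phi_j>0$, and let $\Phi:=\sum_{j\in\N}\phi_j$. The arrivals $A_j$ and departures $D_j$ of flow $j$ are finite curves with $D_j\le A_j$. Its backlog is $B_j:=A_j-D_j$, and $D:=\sum_jD_j$ denotes the total departures. Flow $j$ is {\em backlogged} on $(s,t)$ if $B_j>0$ throughout $(s,t)$. The interval is {\em busy} if $\sum_jB_j>0$ throughout. By left-continuity, every interval $[0,s]$ contains a last zero of $B_j$.

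A curve $\E_j$ is an {\em envelope} for flow $j$, written $A_j\lesssim\E_j$, if $A_j(s,t)\le\E_j(t-s)$ for all $0\le s\le t$. Envelopes are finite, except that an {\em unconstrained} flow has $\E_j(t)=+\infty$ for all $t>0$.

A finite curve $\C$ is a {\em strict service curve for the link} if $D(s,t)\ge\C(t-s)$ on every busy interval. A curve $\S_i$ is a {\em strict service curve for flow $i$} if $D_i(s,t)\ge\S_i(t-s)$ whenever flow $i$ is backlogged on $(s,t)$. In \cite{BL18} the link is {\em workconserving} with a service process $C\gtrsim\C$. This means that $C(s,t)\ge\C(t-s)$ and $D(s,t)\le C(s,t)$ for all $s\le t$, with $D(s,t)=C(s,t)$ on busy intervals. Such a link has $\C$ as a strict service curve. Our lower bounds use only the strict service curve, while our extremal scenarios are workconserving. The results therefore hold in both models.

\begin{definition}
\label{def:fair}
Let $h\ge0$. A scheduler is {\em $h$-fair} if, whenever a flow $k$ is backlogged on $(s,t)$,
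\begin{align}
\label{eq:fair}
\frac{D_k(s,t)}{\phi_k}\ \ge\ \frac{D_j(s,t)}{\phi_j}-h
\quad\text{for all } j\in\N\,.
\end{align}
A {\em GPS scheduler} is a $0$-fair scheduler.
\end{definition}

\begin{theorem}[Leftover service curve]
\label{thm:main}
Consider a GPS scheduler at a link with a finite strict service curve $\C$. Fix $i\in\N$, and assume that $A_j\lesssim\E_j$ for all $j\ne i$.
\begin{enumerate}
\item[(a)] The equation
\begin{align}
\label{eq:main}
\S_i(t)=\frac{\phi_i}{\Phi}\Bigl(\C(t)+\sum_{j\ne i}\,
\sup_{0\le u\le t}\Bigl\{\frac{\phi_j}{\phi_i}\S_i(u)-\E_j(u)\Bigr\}\Bigr)\,,
\quad t\ge0\,,
\end{align}
has a unique locally bounded solution $\S_i$, and $\S_i$ is a strict service curve for flow~$i$.
\item[(b)] If $\C$ is superadditive and each $\E_j$ is subadditive, then $\S_i$ is best possible. More precisely, for every $\varepsilon>0$ there is a scenario that satisfies the assumptions, on a workconserving link with $C\gtrsim\C$, in which flow $i$ is backlogged on $(0,\infty)$ and
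\begin{align*}
\S_i(t)\le D_i(t)\le\S_i(t)+\varepsilon\quad\text{for all } t\ge0\,.
\end{align*}
If $\C$ is also continuous, then $D_i=\S_i$ in the {\em greedy/lazy scenario}, where $C=\C$, flow $i$ and the unconstrained flows are always backlogged, and $A_j=\E_j$ for all other flows.
\end{enumerate}
\end{theorem}

No stability condition is needed, and the arrivals of flow $i$ are arbitrary. The $j$-th summand in Eq.~\eqref{eq:main} is the service that flow $j$ is offered but cannot use. Each competitor has its own time $u$, whereas Eq.~\eqref{eq:closed} evaluates all envelopes at the same time $t$.

The hypotheses of part (b) are normalizations. An envelope $\E_j$ can be replaced by the subadditive curve $\tau\mapsto\sup\{A(s,s+\tau)\mid s\ge0,\ A\lesssim\E_j\}$, and $\C$ can be replaced by its superadditive closure, without changing the admissible scenarios. Thus the theorem gives the optimal curve whenever that closure is finite.

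%%%%%%%%
\section{Max-min fairness and the fixed-point equation}
\label{sec:fixed}

Fix $i$ and the curves $(\E_j)_{j\ne i}$. For a finite curve $C$, define an operator on locally bounded functions by
\begin{align*}
\Gamma_Cf:=\frac1\Phi\Bigl(C+\sum_{j\ne i}(\phi_jf-\E_j)\up\Bigr)\,.
\end{align*}
The suprema are finite even for unconstrained flows, because $\E_j(0)=0$. Eq.~\eqref{eq:main} states that $\S_i/\phi_i$ is a fixed point of $\Gamma_\C$.

\begin{lemma}
\label{lem:fixed}
The operator $\Gamma_C$ has a unique locally bounded fixed point $\V_C$. It is a curve, and
\begin{align}
\label{eq:increments}
\frac{C(s,t)}{\Phi}\le\V_C(s,t)\le\frac{C(s,t)}{\phi_i}\,,\quad 0\le s\le t\,.
\end{align}
If $f$ is bounded on $[0,T]$ and $c\ge0$, then the following implications hold on $[0,T]$:
\begin{align}
\label{eq:super}
f\ge\Gamma_Cf-c/\Phi&\quad\Longrightarrow\quad f\ge\V_C-c/\phi_i\,,\\
\label{eq:sub}
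f\le\Gamma_Cf+c/\Phi&\quad\Longrightarrow\quad f\le\V_C+c/\phi_i\,.
\end{align}
\end{lemma}

\begin{proof}
Set $\theta:=1-\phi_i/\Phi<1$. The restriction of $\Gamma_Cf$ to $[0,T]$ depends only on the restriction of $f$. The operator preserves order, and $\Gamma_C(f+a)=\Gamma_Cf+\theta a$ for every real constant $a$. Hence it contracts the supremum norm on $[0,T]$ by the factor $\theta$. This gives existence and uniqueness, and the iterates $\Gamma_C^k0$ converge to $\V_C$ locally uniformly.

Let $f$ be a finite curve and $I_j:=(\phi_jf-\E_j)\up$. Then $I_j$ is a curve. Since $f$ and $\E_j$ are nondecreasing, $\phi_jf(u)-\E_j(u)\le I_j(s)+\phi_jf(s,t)$ for $s\le u\le t$, and so
\begin{align}
\label{eq:I-increments}
0\le I_j(s,t)\le\phi_jf(s,t)\,.
\end{align}
It follows that the iterates are curves, and so is their limit $\V_C$. Applying Eq.~\eqref{eq:I-increments} to $f=\V_C$ gives
\begin{align*}
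C(s,t)\le\Phi\V_C(s,t)\le C(s,t)+(\Phi-\phi_i)\V_C(s,t)\,,
\end{align*}
which is Eq.~\eqref{eq:increments}.

For Eq.~\eqref{eq:super}, let $m:=\sup_{[0,T]}(\V_C-f)$. From $f\ge\V_C-m$ we get $\Gamma_Cf\ge\V_C-\theta m$. The hypothesis then yields $m\le\theta m+c/\Phi$, that is, $m\le c/\phi_i$. The proof of Eq.~\eqref{eq:sub} is symmetric.
\end{proof}

The solution of Eq.~\eqref{eq:main} is therefore $\S_i=\phi_i\V_\C$. The iterates $\phi_i\Gamma_\C^k0$ approach it from below, with an error of at most $\theta^k\C(t)$ at time $t$. Taking $f=\V_{C'}$ in the lemma shows that
\begin{align}
\label{eq:lipschitz}
C\le C'\le C+c\quad\Longrightarrow\quad
\phi_i\V_C\le\phi_i\V_{C'}\le\phi_i\V_C+c\,.
\end{align}

As observed in \cite{BL18}, $\F_i(t)$ is the max-min fair share of the resource $\C(t)$ for a player $i$ with unlimited demand, when the other players request $\E_j(t)$. The next lemma determines when this static allocation agrees with $\S_i$.

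\begin{lemma}
\label{lem:closed}
For all $\C$ and $\E_j$ we have $\F_i\le\S_i$. The two functions coincide if and only if
$\bigl[\frac{\phi_j}{\phi_i}\F_i-\E_j\bigr]_+$ is nondecreasing for every $j\ne i$. In particular, they coincide if $\C(t)/t$ is nondecreasing and each $\E_j(t)/t$ is nonincreasing for $t>0$.
\end{lemma}

\begin{proof}
Let $f:=\F_i/\phi_i$, so that $0\le f\le\C/\phi_i$. For fixed $t$ and real $x$,
\begin{align*}
\Phi x-\C(t)-\sum_{j\ne i}[\phi_jx-\E_j(t)]_+
=\min_{M\subseteq\N\setminus\{i\}}
\Bigl\{x\sum_{j\notin M}\phi_j-\C(t)+\sum_{j\in M}\E_j(t)\Bigr\}\,.
\end{align*}
By Eq.~\eqref{eq:closed}, the right hand side vanishes at $x=f(t)$. Thus
\begin{align}
\label{eq:static}
\Phi f=\C+\sum_{j\ne i}[\phi_jf-\E_j]_+\,.
\end{align}
A function $g$ with $g(0)=0$ satisfies $[g]_+\le g\up$, with equality everywhere if and only if $[g]_+$ is nondecreasing. Hence $f\le\Gamma_\C f$, and $f\le\V_\C$ by Eq.~\eqref{eq:sub}. Moreover, $f$ is the fixed point precisely under the stated condition.

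Under the last hypothesis, $f(t)/t$ is nondecreasing by Eq.~\eqref{eq:closed}. Then $[\phi_jf(t)-\E_j(t)]_+/t$ is nonnegative and nondecreasing, and it remains so when multiplied by $t$.
\end{proof}

Convex $\C$ and concave $\E_j$ satisfy the last hypothesis. Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{BL18}.

%%%%%%%%
\section{Performance bounds}
\label{sec:bounds}

In this section the scheduler is $h$-fair. A bandwidth-sharing policy in the sense of \cite{Bou21} guarantees $D_k(s,t)/\phi_k\ge[D_j(s,t)-H_{kj}]_+/\phi_j$ while flow $k$ is backlogged, for constants $H_{kj}\ge0$. It is $h$-fair with $h=\max_{k\ne j}H_{kj}/\phi_j$. Only the case $h=0$ is needed for Theorem~\ref{thm:main}.

Virtual time is usually defined by a differential equation. We construct it directly from the departures, which avoids regularity assumptions and also works for $h>0$.

\begin{lemma}[Virtual time]
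\label{lem:virtual}
In every scenario with an $h$-fair scheduler there is a finite nondecreasing function $V$ with $V(0)=0$, such that the {\em unused service} $I_j:=\phi_jV-D_j$ of each flow $j\in\N$ satisfies
\begin{align}
\label{eq:I-lower}
I_j(s,t)&\ge-h\phi_j\quad\text{for all } 0\le s\le t\,,\\
\label{eq:I-upper}
I_j(s,t)&\le h\phi_j\quad\ \ \text{if flow $j$ is backlogged on $(s,t)$}\,.
\end{align}
\end{lemma}

\begin{proof}
Define
\begin{align*}
V(t):=\sup\sum_{\ell}\Bigl(\frac{D_{j_\ell}(a_\ell,b_\ell)}{\phi_{j_\ell}}-h\Bigr)\,,
\end{align*}
where the supremum ranges over all finite families of disjoint intervals $[a_\ell,b_\ell)\subseteq[0,t)$ with labels $j_\ell\in\N$, including the empty family. Then $V$ is nondecreasing, and $0\le V(t)\le\sum_jD_j(t)/\phi_j$.

Appending the interval $[s,t)$ with label $j$ to a family in $[0,s)$ shows that $V(t)\ge V(s)+D_j(s,t)/\phi_j-h$. This is Eq.~\eqref{eq:I-lower}.

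Now let flow $j$ be backlogged on $(s,t)$, and take any family in $[0,t)$. At most one of its intervals has $s$ in its interior. Splitting that interval at $s$ lowers the sum by $h$. After the split, the intervals in $[0,s)$ contribute at most $V(s)$. By Eq.~\eqref{eq:fair}, each interval $[a,b)\subseteq[s,t)$ contributes at most $D_j(a,b)/\phi_j$. Therefore $V(t)\le h+V(s)+D_j(s,t)/\phi_j$, which is Eq.~\eqref{eq:I-upper}.
\end{proof}

Summing the definition of $I_j$ over all flows gives the identity
\begin{align}
\label{eq:balance}
\Phi V(s,t)=D(s,t)+\sum_{j\in\N}I_j(s,t)\,.
\end{align}
Unused service thus advances the virtual time. Conversely, if the virtual time advances quickly, then a constrained flow must leave service unused. The following lemma makes this precise, whatever the backlog of the flow at the start of the interval.

Suppose that the scenario has a busy interval of length $T>0$. Set $W(0):=0$ and
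\begin{align}
\label{eq:W}
W(\tau):=\inf\bigl\{V(s,s+\tau)\ \big\vert\ (s,s+\tau)\text{ is busy}\bigr\}\,,
\quad 0<\tau\le T\,.
\end{align}
Since subintervals of busy intervals are busy, $W$ is bounded, nonnegative, and nondecreasing on $[0,T]$. The same is true of $U:=[W-h]_+$.

\begin{lemma}[Unused service]
\label{lem:unused}
If $A_j\lesssim\E_j$ and $(s,t)$ is a busy interval with $t-s\le T$, then
\begin{align*}
I_j(s,t)\ \ge\ (\phi_jU-\E_j)\up(t-s)-h\phi_j\,.
\end{align*}
\end{lemma}

\begin{proof}
Let $r$ be the last zero of $B_j$ in $[0,s]$. Since $B_j>0$ on $(r,s]$, the whole interval $(r,t)$ is busy. Fix $0\le u\le t-s$, so that $r+u\le t$. From $B_j(r)=0$ we obtain $D_j(r,r+u)\le A_j(r,r+u)\le\E_j(u)$, and hence
\begin{align*}
I_j(r,r+u)\ge\phi_jW(u)-\E_j(u)\,.
\end{align*}
Regardless of whether $r+u$ lies before or after $s$,
\begin{align*}
I_j(s,t)&=I_j(r,r+u)+I_j(r+u,t)-I_j(r,s)\\
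&\ge\phi_jW(u)-\E_j(u)-2h\phi_j\,,
\end{align*}
where Eq.~\eqref{eq:I-lower} was applied to the second term and Eq.~\eqref{eq:I-upper} to the third. Together with Eq.~\eqref{eq:I-lower} on $(s,t)$, this yields
\begin{align*}
I_j(s,t)+h\phi_j\ge\bigl[\phi_j(W(u)-h)-\E_j(u)\bigr]_+\ge\phi_jU(u)-\E_j(u)\,.
\end{align*}
Now take the supremum over $u$.
\end{proof}

\begin{theorem}[Departures]
\label{thm:departures}
Consider an $h$-fair scheduler. Fix $i\in\N$, and let $\S_i$ solve Eq.~\eqref{eq:main}.
\begin{enumerate}
\item[(a)] Assume that $\C$ is a strict service curve for the link and that $A_j\lesssim\E_j$ for $j\ne i$. Set $\C_h:=[\C-2h\Phi]_+$. If flow $i$ is backlogged on $(s,t)$, then
\begin{align*}
D_i(s,t)\ \ge\ \phi_i\V_{\C_h}(t-s)\ \ge\ \S_i(t-s)-2h\Phi\,.
\end{align*}
\item[(b)] Assume that $D\le\C$ and that $A_j=\E_j$ for $j\ne i$. If flow $i$ is backlogged on $(0,t)$, then
\begin{align*}
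D_i(t)\ \le\ \S_i(t)+2h\Phi\,.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Define $W$ and $U$ as above with $T=t-s$, and set $G:=\sum_{j\ne i}(\phi_jU-\E_j)\up$. Let $(a,a+\tau)$ be any busy interval with $0<\tau\le T$. In Eq.~\eqref{eq:balance}, we bound $D$ by the service curve of the link, $I_i$ by Eq.~\eqref{eq:I-lower}, and the other $I_j$ by Lemma~\ref{lem:unused}. This gives
\begin{align*}
\Phi V(a,a+\tau)\ge\C(\tau)+G(\tau)-h\Phi\,.
\end{align*}
Taking the infimum over $a$ and using $U\ge W-h$, we find $\Phi U\ge\C-2h\Phi+G$ on $[0,T]$, the case $\tau=0$ being trivial. Since $U$ is nonnegative and nondecreasing, we also have $\Phi U\ge G$. The two inequalities combine to
\begin{align*}
U\ \ge\ \frac{\C_h+G}{\Phi}\ =\ \Gamma_{\C_h}U\quad\text{on }[0,T]\,.
\end{align*}
By Eq.~\eqref{eq:super}, $U\ge\V_{\C_h}$ on $[0,T]$. As flow $i$ is backlogged on $(s,t)$, Eq.~\eqref{eq:I-upper} implies
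\begin{align*}
D_i(s,t)\ge\phi_i[V(s,t)-h]_+\ge\phi_iU(t-s)\ge\phi_i\V_{\C_h}(t-s)\,.
\end{align*}
The second inequality of the claim follows from Eq.~\eqref{eq:lipschitz}.

(b) Let $u\le t$ and $j\ne i$, and let $r$ be the last zero of $B_j$ in $[0,u]$. Then $D_j(r)=\E_j(r)$, and Eq.~\eqref{eq:I-upper} gives
\begin{align*}
I_j(u)=\phi_jV(r)-\E_j(r)+I_j(r,u)\le(\phi_jV-\E_j)\up(u)+h\phi_j\,.
\end{align*}
Also $I_i(u)\le h\phi_i$. By Eq.~\eqref{eq:balance}, $V\le\Gamma_\C V+h$ on $[0,t]$, so that $\phi_iV(t)\le\S_i(t)+h\Phi$ by Eq.~\eqref{eq:sub}. Finally, $D_i(t)\le\phi_iV(t)+h\phi_i$ by Eq.~\eqref{eq:I-lower}.
\end{proof}

For a link of constant rate $R$, part (a) says that an $h$-fair scheduler guarantees at least the GPS service curve of a link with rate $R$ and latency $2h\Phi/R$. Part (b) shows that this is optimal up to $4h\Phi$ for each individual scheduler that admits the greedy/lazy scenario. We make no claim that these constants are sharp. For DRR, the curves of \cite{Bou21,TL22} may be larger at some times, and one can then take the maximum.

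%%%%%%%%
\section{The leftover service curve}
\label{sec:proof}

To prove optimality we construct scenarios in which $\V_C$ is the virtual time. Jumps of the service process need some care. A queue may be emptied by a jump and start to fill again at once, so that it counts as backlogged in Eq.~\eqref{eq:fair} although it has left service unused. The following condition excludes this. We call a finite curve $C$ {\em regular} if, for every jump point $w$ of $C$ and every $j\ne i$ with finite $\E_j$,
\begin{align}
\label{eq:regular}
\frac{C(v)-C(w_+)}{\Phi}>\frac{\E_j(v)-\E_j(w_+)}{\phi_j}
\quad\text{for all $v>w$ sufficiently close to $w$}\,.
\end{align}
Continuous curves are regular.

\begin{lemma}
\label{lem:regular}
Let $\C$ be a finite superadditive curve and $\varepsilon>0$. There is a regular curve $C$ with $C\gtrsim\C$ and $\C\le C\le\C+\varepsilon$.
\end{lemma}

\begin{proof}
Enumerate the jump points of $\C$ as $w_1,w_2,\dots$. For $x>0$, let
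\begin{align*}
\omega_k(x):=\Phi\sum_j\frac{\E_j(w_k+x)-\E_j((w_k)_+)}{\phi_j}\,,
\end{align*}
where the sum is over $j\ne i$ with finite $\E_j$. This function is nondecreasing and tends to $0$ as $x\to0$. Set $g_k:=0$ on $[0,w_k]$, and
\begin{align*}
g_k(w_k+x):=\min\Bigl\{2^{-k}\varepsilon,\ x+\frac1x\int_x^{2x}\omega_k(y)\,dy\Bigr\}\,,\quad x>0\,.
\end{align*}
The average in this formula is continuous and nondecreasing in $x$, and lies between $\omega_k(x)$ and $\omega_k(2x)$. Hence $g_k$ is a continuous curve, and $g_k(w_k+x)>\omega_k(x)$ for small $x>0$.

Let $C:=\C+\sum_kg_k$. The series converges uniformly to a continuous curve bounded by $\varepsilon$, so $C$ has the same jump points as $\C$. It is regular because $C(v)-C((w_k)_+)\ge g_k(v)$ for $v>w_k$. By superadditivity, $C(s,t)\ge\C(t)-\C(s)\ge\C(t-s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:fixed} and Theorem~\ref{thm:departures}(a) with $h=0$.

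For part (b), take $C=\C$ if $\C$ is continuous, and otherwise take $C$ from Lemma~\ref{lem:regular}. In both cases $C$ is regular and $C\gtrsim\C$. Lemma~\ref{lem:greedy} below provides a GPS scenario with service process $C$, in which flow $i$ is always backlogged and $D_i=\phi_i\V_C$. Its arrivals $A_j=\E_j$ comply with the envelopes by subadditivity. By Eq.~\eqref{eq:lipschitz} we have $\S_i\le D_i\le\S_i+\varepsilon$, and $D_i=\S_i$ when $C=\C$.

A curve that is a strict service curve for flow $i$ in all admissible scenarios is thus bounded by $\S_i+\varepsilon$ for every $\varepsilon>0$, and hence by $\S_i$.
\end{proof}

\begin{lemma}[The greedy scenario]
\label{lem:greedy}
Let $C$ be a regular curve and $V:=\V_C$. Define
\begin{align*}
D_i:=\phi_iV\,,\qquad D_j:=\phi_jV-(\phi_jV-\E_j)\up\quad(j\ne i)\,.
\end{align*}
Let $A_j(t):=C(t)+t$ for flow $i$ and for the unconstrained flows, and $A_j:=\E_j$ for the others. These are the arrivals and departures of a GPS scheduler at a workconserving link with service process $C$, and flow $i$ is backlogged on $(0,\infty)$. The curves $\E_j$ need not be subadditive here.
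\end{lemma}

\begin{proof}
Set $I_j:=\phi_jV-D_j$. By Eq.~\eqref{eq:I-increments}, both $I_j$ and $D_j$ are curves. The fixed-point equation says that $\sum_jD_j=C$. Flow $i$ and the unconstrained flows have $I_j=0$ and are backlogged on $(0,\infty)$, so the link is workconserving. For the other flows, let $X_j:=\phi_jV-\E_j$. Then $I_j=X_j\up$ and $B_j=I_j-X_j\ge0$.

We claim that $I_j(s,t)=0$ whenever flow $j$ is backlogged on $(s,t)$. This implies Eq.~\eqref{eq:fair} with $h=0$, since then $D_j(s,t)/\phi_j=V(s,t)\ge D_k(s,t)/\phi_k$ for all $k\in\N$.

Suppose that the claim fails. Then $j\ne i$ and $\E_j$ is finite. By left-continuity, $I_j(u)>I_j(s)$ for some $u\in(s,t)$, so that $I_j(u)=\sup_{[s,u]}X_j$. This supremum is not attained at $s$, because $X_j(s)\le I_j(s)$. It is not attained in $(s,u]$ either, because there $X_j<I_j\le I_j(u)$. Since $X_j$ is left-continuous and has right limits, there must be a point $w\in[s,u)$ with
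\begin{align*}
X_j(w)<X_j(w_+)=I_j(u)\,.
\end{align*}
As $\E_j$ is nondecreasing, $V$ jumps at $w$. By the upper bound in Eq.~\eqref{eq:increments}, so does $C$. The lower bound in Eq.~\eqref{eq:increments} and Eq.~\eqref{eq:regular} now give
\begin{align*}
X_j(v)-X_j(w_+)\ge\frac{\phi_j}{\Phi}\bigl(C(v)-C(w_+)\bigr)-\bigl(\E_j(v)-\E_j(w_+)\bigr)>0
\end{align*}
for $v\in(w,u)$ close to $w$. This contradicts $X_j(v)\le I_j(u)$.
\end{proof}

%%%%%%%%
\section{Delays, hierarchies, and periodic flows}
\label{sec:appl}

We first turn Theorem~\ref{thm:main} into an exact admission test. The upper bound in the next result is standard \cite{LT01}. The point is that it cannot be improved for GPS.

\begin{corollary}[Backlog and delay]
\label{coro:delay}
Under the hypotheses of Theorem~\ref{thm:main}(b), let $\C$ be continuous, and let $\E_i$ be a finite subadditive curve. For every $d\ge0$,
\begin{align}
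\label{eq:delay}
\sup\,\bigl[A_i(t)-D_i(t+d)\bigr]_+=\sup_{u\ge0}\,\bigl[\E_i(u)-\S_i(u+d)\bigr]_+\,,
\end{align}
where the left supremum is over all $t\ge0$ and all admissible scenarios with $A_i\lesssim\E_i$. In particular, the worst-case backlog of flow $i$ is $\sup_u\{\E_i(u)-\S_i(u)\}$, and its delay never exceeds $d$ if and only if $\E_i(u)\le\S_i(u+d)$ for all $u\ge0$.
\end{corollary}

\begin{proof}
Let $r$ be the last zero of $B_i$ in $[0,t+d]$. If $r\ge t$, then $A_i(t)\le D_i(t+d)$. Otherwise,
\begin{align*}
A_i(t)-D_i(t+d)=A_i(r,t)-D_i(r,t+d)\le\E_i(t-r)-\S_i(t-r+d)\,.
\end{align*}

For the reverse inequality, note that $\S_i$ is superadditive, because it is both the departure process and a strict service curve of flow $i$ in the greedy/lazy scenario. Suppose that $\E_i(u)>\S_i(u+d)$. Let $q$ be the last point of $[0,u]$ with $\E_i(q)\le\S_i(q)$, and set $t:=u-q>0$. By subadditivity and superadditivity,
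\begin{align*}
\E_i(v)-\S_i(v')\ge\E_i(q+v)-\S_i(q+v')\quad\text{for all } v,v'\ge0\,.
\end{align*}
It follows that $\E_i>\S_i$ on $(0,t]$ and that
\begin{align*}
\E_i(t)-\S_i(t+d)\ge\E_i(u)-\S_i(u+d)>0\,.
\end{align*}
Hence $\E_i>\S_i$ on $(0,t+d]$. Up to time $t+d$, we may therefore replace $A_i$ by $\E_i$ in the greedy/lazy scenario without changing any departures or backlogged intervals. After time $t+d$, we add $\sum_jA_j$ to the service process and set $D_j=A_j$ for all $j$. This scenario is admissible, and $A_i(t)-D_i(t+d)=\E_i(t)-\S_i(t+d)$.
\end{proof}

In hierarchical GPS \cite{BZ97}, the flows are the leaves of a finite rooted tree whose nodes carry positive weights. The arrivals, departures, and envelope of a node are the sums over the leaves below it. The children of every node satisfy Eq.~\eqref{eq:fair} among themselves, with $h=0$. It was noted in \cite{BL18} that leftover service curves can be applied to such schedulers. We show that nothing is lost by doing so level by level.

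Let $v_0,\dots,v_m=i$ be the path from the root to a leaf $i$. Set $\S^{(0)}:=\C$. For $k\ge1$, let $\S^{(k)}$ solve Eq.~\eqref{eq:main} for $v_k$ among the children of $v_{k-1}$, with $\S^{(k-1)}$ in place of $\C$.

\begin{corollary}[Hierarchical GPS]
\label{coro:tree}
Let $\C$ be a strict service curve for the link, and let $A_j\lesssim\E_j$ for all leaves $j\ne i$. Then $\S^{(m)}$ is a strict service curve for flow $i$. It is best possible if $\C$ is continuous and superadditive and the envelopes are finite and subadditive.
\end{corollary}

\begin{proof}
A node is backlogged on an interval exactly when the interval is busy for its children. The first claim thus follows from Theorem~\ref{thm:main}(a) by induction on $k$.

For the second claim, take $C=\C$, $A_i(t)=\C(t)+t$, and $A_j=\E_j$ for the other leaves. All nodes $v_k$ are then always backlogged, and all $\S^{(k)}$ are continuous by Eq.~\eqref{eq:increments}. Lemma~\ref{lem:greedy}, applied at each level, gives $D_{v_k}=\S^{(k)}$ and assigns continuous departures to the siblings of $v_k$. It remains to distribute these departures fairly within the subtrees of the siblings. By recursion, it suffices to prove the following statement. If $C$ is a continuous curve and $A_1,\dots,A_n$ are finite curves with $C\le\sum_jA_j$, then there are continuous curves $D_j\le A_j$ with sum $C$ that satisfy Eq.~\eqref{eq:fair} with $h=0$.

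Add an auxiliary flow $0$ of weight $\delta>0$, and apply Lemma~\ref{lem:greedy} with flow $0$ in the role of $i$ and $A_j$ in place of $\E_j$. The increments of the resulting departures $D_0^\delta,\dots,D_n^\delta$ are bounded by those of $C$. By the Arzel\`a--Ascoli theorem, the departures converge locally uniformly along a sequence $\delta\to0$. The limits $D_0,\dots,D_n$ are continuous curves with sum $C$, and $D_j\le A_j$ for $j\ge1$.

Suppose that $B_j=A_j-D_j$ is positive on $(s,t)$ for some $j\ge1$. Being lower semicontinuous, it has a positive minimum on each $[s',t']\subset(s,t)$. For small $\delta$ in the sequence, flow $j$ is therefore backlogged on $(s',t')$ in the approximating scenario. Hence Eq.~\eqref{eq:fair} holds there, and $D_0^\delta(s',t')\le\delta\,C(s',t')/\phi_j$. Passing to the limit and using continuity, we obtain Eq.~\eqref{eq:fair} on $(s,t)$, as well as $D_0(s,t)=0$.

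Thus $D_0$ is locally constant wherever $\sum_{j\ge1}B_j>0$. Since $\sum_{j\ge1}B_j=\sum_{j\ge1}A_j-C+D_0\ge D_0$, the continuous curve $D_0$ is locally constant wherever it is positive. This forces $D_0=0$.
\end{proof}

We finish by comparing $\S_i$ with the closed formula for periodic traffic. In both examples, $\C(t)=t$, all weights equal $1$, and flow $i$ has $n$ competitors. The first example shows the cost of passing to concave envelopes in order to apply \cite{BL18}.

\begin{example}
Let $b$ be a positive integer, $n=b^2$, and $\E_j(t)=\lceil t/(n+b)\rceil$ for $j\ne i$. Flow $i$ sends a single burst of size $b$. By Lemma~\ref{lem:closed}, $\S_i(n+b)\ge\F_i(n+b)\ge b$, so the delay is at most $b^2+b$.

The smallest concave majorant of $\E_j$ is $1+t/(n+b)$ for $t>0$. With these envelopes, Eq.~\eqref{eq:closed} becomes
\begin{align*}
\max\Bigl\{\frac{t}{n+1},\ \frac{bt}{n+b}-n\Bigr\}\,,
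\end{align*}
which first reaches $b$ at $t=b^3+b$. The resulting delay bound is too large by a factor of at least $\sqrt n-1$. For $n=100$, the two bounds are $110$ and $1010$.
\end{example}

The second example shows that it is not enough to insert the true envelopes into Eq.~\eqref{eq:closed}.

\begin{example}
Let $n\ge2$, and label the competitors $j=0,\dots,n-1$, with $\E_j(t)=\lceil t/(n+j)\rceil$. Their total rate is less than $1$. On $[0,2n]$ we have $\E_j\le2$ and $\sum_j\E_j(t)\ge t$. Eq.~\eqref{eq:static} reads
\begin{align*}
\F_i(t)+\sum_j\min\{\E_j(t),\F_i(t)\}=t\,.
\end{align*}
It implies that $\F_i\le2$ on $[0,2n]$ and that $\F_i(t)=t/(n+1)$ on $[0,n]$. Thus $\F_i(t)\le2t/n$ on $[0,2n]$, and even the nondecreasing and superadditive closure of $\F_i$ is at most $4$ at $t=2n$. Subtracting larger departure envelopes instead, in the manner of \cite{TL22}, can only lower this value. In contrast, we claim that
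\begin{align}
\label{eq:sqrt}
\S_i(2n)\ge\tfrac12\bigl(\sqrt{n+1}-1\bigr)\,.
\end{align}

Let $a_k:=\S_i(n+k)$ for $k=0,\dots,n$, and consider Eq.~\eqref{eq:main} at $t=n+k$. For $j\ge k$, the choice $u=t$ bounds the supremum below by $a_k-1$. For $j<k$, the choices $u=n+j$ and $u=t$ bound it below by $\max\{a_j-1,a_k-2\}$. After cancellation,
\begin{align*}
a_k\ge\sum_{j<k}\bigl[1-(a_k-a_j)\bigr]_+\,.
\end{align*}
Cover $[0,a_n]$ by at most $2a_n+1$ intervals of length $\frac12$. One of them contains $m\ge(n+1)/(2a_n+1)$ terms of the sequence. If $k$ is the largest index of these terms, then $a_n\ge a_k\ge(m-1)/2$. Hence $(2a_n+1)^2\ge n+1$, which is Eq.~\eqref{eq:sqrt}.
\end{example}

\noindent{\bf Remark.}
Eq.~\eqref{eq:closed} can be evaluated by sorting the ratios $\E_j(t)/\phi_j$. For general weights, no polynomial-time formula for $\S_i$ exists unless $\mathrm P=\mathrm{NP}$. To see this, let $\C(t)=t$ and $\phi_i=\delta$. Take at least one competitor, each with $\phi_j=1$ and $\E_j(t)=c_j\lceil t/p_j\rceil$ for positive integers $c_j,p_j$ written in binary. Set $Q:=(\C-\sum_j\E_j)\up$ and $f(t):=t+Q(t)/\delta$. For any times $u_j\in[0,t]$ with minimum $u$,
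\begin{align*}
\delta f(t)+\sum_j\bigl(f(u_j,t)+\E_j(u_j)\bigr)\ge Q(t)+(t-u)+\sum_j\E_j(u)\ge t\,.
\end{align*}
This says that $f\ge\Gamma_\C f$. By Lemmas~\ref{lem:fixed} and~\ref{lem:closed}, $Q(t)\le\S_i(t)\le Q(t)+\delta t$. Now let $c$ and $d$ be positive integers, and choose $\delta=1/(d+1)$. Since $Q(d)$ is an integer, $\S_i(d)\ge c$ if and only if $Q(d)\ge c$. The latter is the exact test for a task with execution time $c$ and with deadline and period $d$ to be schedulable at a priority below the tasks $(c_j,p_j)$ \cite{LSD89}. Deciding whether all tasks of a given priority-ordered set pass this test is NP-hard \cite{EY17}.

%%%%%%%%
\section{Conclusions}
\label{sec:concl}

For subadditive envelopes and a finite superadditive link service curve, the optimal strict service curve of a GPS flow is the solution of Eq.~\eqref{eq:main}. When the link service curve is continuous, the greedy/lazy scenario is the worst case. The role of concavity and convexity is only to reduce the fixed-point equation to a static max-min allocation. For schedulers with a positive fairness error we have located the optimal curve up to an additive constant. Its exact form for a specific scheduler, such as DRR with constrained competing flows, is not settled here.

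\end{document}
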